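\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Each Rectifier Halves a Quadratic Network:\\
Sharp Bounds for the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rectified Quadratic Unit (ReQU), $\max(0,x)^2$, both squares and rectifies.
We ask how much a single rectification is worth. Consider networks in which at
most $K$ neurons are ReQUs and all others are plain squares. For every fixed $K$,
we prove that the least depth needed to approximate $\sqrt x$ on $[0,1]$ with
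uniform error $2^{-n}$ is
\[
 2^{-K}n+(1-2^{-K})\log_2 n+\cO(1).
\]
The least number of neurons is $2^{-K}n+\Theta(\log n)$, uniformly in $K\ge1$.
Thus each rectifier halves the optimal network until the size reaches the order
$\log n$. The same law holds for all positive non-integer rational powers. Up to
constant factors independent of $K$, its leading term governs every continuous
semialgebraic function on an interval that has a branch point. The lower bound
comes from a sharp estimate for a polynomial that approximates a fractional
power on an arbitrary measurable set.
\end{abstract}

\section{Introduction}

Deep networks with the ReQU activation $\rho_2(x)=\max(0,x)^2$ draw their
approximation power from two sources. The identity $\rho_2(x)+\rho_2(-x)=x^2$
gives them exact products, and hence polynomials. The vanishing of $\rho_2$ on a
half-line lets them treat different inputs by different formulas. Complexity
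bounds usually add these two kinds of neurons together.

Both uses can be seen in the work of Abdeljawad \cite{Abd}. The main theorem
there, on H\"older functions, rectifies in order to locate the input in a grid
and squares in order to evaluate a Taylor polynomial. An appendix then
approximates $\sqrt x$ to accuracy $2^{-n}$ with $\cO(n)$ layers and $\cO(n^2)$
neurons. That second network is made of products and squares only, so it never
uses the rectification. This suggests the following question.
\begin{quote}
\emph{How small can a network for the square root be if one, two, or $K$ of its
neurons are allowed to rectify?}
\end{quote}
We have not found this question in the literature. Its answer is that the first
rectifier saves half of the network, the second saves half of what is left, and
so on. No placement of the rectifiers does better.

The last assertion does not follow from results on splines. A rectifier deep in
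the network acts on a function of exponentially large degree, so even one
rectifier can create exponentially many knots. What remains limited is the
number of \emph{different} polynomials in the output, which is at most $2^K$.
We therefore have to understand one polynomial that approximates $\sqrt x$ on a
set of unknown shape. We bound the logarithmic measure of such a set and show
that gaps in the set carry an additional cost. The measure bound gives the term
$2^{-K}n$, and the cost of the gaps gives the second term.

\subsection{Prior and Related Work}

The approximation of smooth functions by ReQU networks is studied in
\cite{LTY,Abd}. The closest result to ours is the square root lemma in
\cite[Appendix B]{Abd}, which implements the division-free iteration of
\cite{Gow}. Without rectifiers, depth $n-\cO(1)$ is necessary, because the best
approximation of $\sqrt x$ by polynomials of degree $m$ has error of order $1/m$
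\cite{Ber}. Compositions of polynomials for the closely related sign function
are optimized in \cite{CKK,APMG}; see also \cite[Section 6.3]{Sim}. All of this
concerns the case $K=0$ of our question.

At the other extreme, doubly exponential convergence is familiar when division
is available. Renegar \cite{Ren} showed that, for fixed degree, the arithmetic
complexity of approximating zeros of polynomials is of order
$\log\log(1/\epsilon)$. Composite rational functions attain this order for roots
on $[0,1]$ \cite{GN}, and rational networks exploit the same phenomenon
\cite{BNT,TT}. Splines on geometric meshes approximate $x^\alpha$ at a
root-exponential rate in the number of coefficients \cite{DS,GB}. There each
polynomial is used on one interval.

Smale \cite{Sma} proposed counting the branchings of an algorithm separately
from its arithmetic. Networks that mix squares with a limited number of
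rectifiers also occur in private inference \cite{Del}, where rectification is
the expensive operation. Table \ref{tab} compares the bounds for the square root.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Rectifiers & Depth & Neurons\\ \hline
Abdeljawad \cite{Abd} & $0$ & $\cO(n)$ & $\cO(n^2)$\\ \hline
Degree bound \cite{Ber} & $0$ & $\ge n-\cO(1)$ & $\ge n-\cO(1)$\\ \hline
Rational units \cite{GN} & (division) & $\cO(\log n)$ & $\cO(\log n)$\\ \hline
This work & $K\ge1$ & $2^{-K}n+(1-2^{-K})\log_2n+\cO_K(1)$
 & $2^{-K}n+\Theta(\log n)$\\ \hline
\end{tabular}
\caption{Approximation of $\sqrt x$ on $[0,1]$ with uniform error $2^{-n}$.
In the last row, depth and size are minimized separately.}\label{tab}
\end{table}

Several of our tools are classical. The rectifiers perform a continuous version
of binary search for the exponent of a number. The remaining constructions use
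Newton's iteration, Chebyshev angle doubling and Jackson-type kernels. In the
lower bound, moving the zeros of a polynomial to one ray is borrowed from
minimum modulus theory \cite{Hay}. The growth factor $\exp(\frac12\int dx/x)$ is
the one in Beurling's estimate of harmonic measure \cite{Beu}, and deriving such
growth from a differential inequality is Carleman's method \cite{Car}. We prove
the versions that we need.

\subsection{Contributions}

\begin{itemize}
\item For each fixed number of rectifiers, we determine the least depth for
$x^\alpha$ up to an additive constant. We determine the least number of neurons
up to $\cO(\log\log(1/\epsilon))$, uniformly in the number of rectifiers
(Theorem \ref{thm:main}).
\item We prove a sharp lower bound for approximating a branch point by $P$
polynomials when the best of them may be chosen separately at every point
(Theorem \ref{thm:lower}).
\item We extend the factor $2^{-K}$ to functions with finitely many algebraic
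singularities. The leading constant is exact when the singularities lie at the
endpoints (Theorem \ref{thm:general}).
\end{itemize}
Weights are arbitrary real numbers and arithmetic is exact. We do not determine
the coefficient of $\log n$ in the number of neurons, or the leading constant
for interior singularities.

\subsection{Notation}

Throughout, $\epsilon>0$ is sufficiently small and $n=\log_2(1/\epsilon)$.
The symbol $\log$ denotes the natural logarithm, $t_+=\max(t,0)$, and $|S|$ and
$\one_S$ are the Lebesgue measure and the indicator of $S$. Positive constants
$c,C$, and those in $\cO(\cdot)$, may change from line to line. They may depend
on the target function and on fixed parameters such as $\alpha$ and $q$.
From here on they never depend on $\epsilon$ or $K$, and neither does the
meaning of ``sufficiently small''.

\subsection{Outline}

Section \ref{sec:prelim} introduces the target functions and the networks.
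Section \ref{sec:main} states the main theorem and derives it from four lemmas,
which are proved in Appendix \ref{app:proofs}. Appendix \ref{app:general} treats
general algebraic singularities.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functions with a branch point}

Let $\alpha>0$ be a non-integer. We say that $f$ has a \emph{branch point of
exponent $\alpha$} at $0$ if
\begin{equation}\label{eq:branch}
 f(x)=Q(x)+x^\alpha h(x^{1/q})\qquad\text{for all small }x\ge0,
\end{equation}
where $Q$ is a polynomial, $q$ is a positive integer, and $h$ is holomorphic near
$0$ with $h(0)\ne0$. The model case is $f(x)=x^\alpha$.

\subsection{Neural networks with few rectifiers}

\begin{definition}
A \emph{network} with $U$ neurons is a sequence of functions
$h_j=\sigma_j(\ell_j)$, $1\le j\le U$, of a real variable $x$. Here $\ell_j$ is a
linear combination of $1,x,h_1,\dots,h_{j-1}$, and $\sigma_j$ is either
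$t\mapsto t^2$ or $\rho_2$. The neuron is called a \emph{square} in the first
case and a \emph{rectifier} in the second. The output is a linear combination of
$1,x,h_1,\dots,h_U$. The \emph{depth} is the largest number of neurons on a
directed path of nonzero weights.

Among networks with at most $K$ rectifiers whose output $\Phi$ satisfies
$\|\Phi-f\|_{L^\infty([0,1])}\le\epsilon$, let $U_K(f,\epsilon)$ be the least
number of neurons and $L_K(f,\epsilon)$ the least depth.
\end{definition}

Clearly $L_K\le U_K$. Since $4st=(s+t)^2-(s-t)^2$, a product costs two squares
and one layer. Taking $s=1$ shows that skip connections can be removed without
changing the depth or the number of rectifiers. Every polynomial of degree at
most $2^j$ is realized by squares in depth $j$. Every polynomial of degree
$m\ge1$ is realized by $\cO(\sqrt m)$ squares \cite{PS}.

\begin{remark}\label{rem:list}
If a network has depth $L$ and at most $K$ rectifiers, there are $2^K$
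polynomials of degree at most $2^L$ such that, at every point, the output equals
one of them. They are obtained by replacing each rectifier either by a square or
by zero.
\end{remark}

\section{Approximation of fractional powers with $K$ rectifiers}\label{sec:main}

Our main result is expressed through the quantity
\begin{equation}\label{eq:B}
 B_K=2^{-K}\,\frac{n}{2\alpha}+(1-2^{-K})\log_2n .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha>0$ be rational and not an integer. There are $c,C,\epsilon_0>0$,
depending only on $\alpha$, such that for $0<\epsilon<\epsilon_0$ and every
integer $K\ge0$,
\begin{equation}\label{eq:size}
 B_K-C\le U_K(x^\alpha,\epsilon)\le B_K+C\log n .
\end{equation}
If $2^K\le cn$, then also
\begin{equation}\label{eq:depth}
 B_K-C\le L_K(x^\alpha,\epsilon)\le B_K+C(K+1).
\end{equation}
\end{theorem}

Taking $\alpha=1/2$ answers the question of the introduction.

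\begin{corollary}[The Square Root]
Uniformly in $K\ge1$,
\[
 U_K(\sqrt x,\epsilon)=2^{-K}\log_2(1/\epsilon)+\Theta\big(\log\log(1/\epsilon)\big).
\]
For every fixed $K\ge0$, the ratio $U_{K+1}/U_K$ tends to $1/2$ as
$\epsilon\to0$. The least size over all $K$ is of order $\log n$. This order is
attained if and only if $K\ge\log_2n-\log_2\log n-\cO(1)$.
\end{corollary}

\begin{remark}[Other Architectures]
The network constructed for \eqref{eq:size} keeps only $\cO(1)$ values at a
time. It can therefore be arranged without skip connections, in bounded width
and at most $B_K+C\log n$ layers. Replacing each square by two ReQUs and taking
$K=\lceil\log_2n\rceil$ gives an ordinary ReQU network with $\cO(\log n)$ layers,
neurons and weights. The lower bounds use only Remark \ref{rem:list}. They remain
true if the rectifiers are replaced by ReLU or threshold units.
\end{remark}

We begin with the constructions. Fix an integer $q\ge2$. To approximate
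$x^{-1/q}$, we multiply $x$ by $q$th powers until the result is close to $1$.

\begin{definition}
A \emph{multiplier} is a function $w:[0,1]\to[0,\infty)$ with $u\,w(u)^q\le1$.
It has \emph{type} $(\delta,\delta')$ if
\[
 u\,w(u)^q\ge\delta'\min(1,u/\delta)\qquad(0\le u\le1).
\]
The \emph{concatenation} of multipliers $w_1,w_2$ is
$u\mapsto w_1(u)\,w_2\big(u\,w_1(u)^q\big)$.
\end{definition}

Concatenation composes the maps $u\mapsto u\,w_i(u)^q$. It therefore yields a
multiplier, and it turns the types $(\delta,\delta')$ and $(\delta',\delta'')$
into $(\delta,\delta'')$. It costs $\cO(1)$ additional squares. The second entry
of a type can always be decreased.

The first lemma says that a rectifier halves the number of scales that remain to
be treated. The second says that a square gains a factor of $4$, apart from a
logarithmic overhead.

\begin{lemma}\label{lem:rect}
For $0<\delta\le1$ and $K\ge0$, a multiplier of type
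$(\delta,\,64^{-q}\delta^{2^{-K}})$ is realized by a network with $K$ rectifiers
and $\cO(K)$ squares.
\end{lemma}
\begin{proof}
See Appendix \ref{app:rect}.
\end{proof}

\begin{lemma}\label{lem:squares}
There is $c_0>0$, depending only on $q$, such that for every integer $k\ge2$ a
multiplier of type $(4^{-k},c_0)$ is realized by $k+\cO(\log k)$ squares.
\end{lemma}
\begin{proof}
See Appendix \ref{app:squares}.
\end{proof}

Newton's iteration now supplies the accuracy.

\begin{theorem}\label{thm:root}
Fix $\lambda>0$. For every $K\ge0$ there is a network with at most $K$ rectifiers
and at most $2^{-K-1}\lambda n+C\log n$ neurons whose output is a multiplier $w$
with
\[
 x\,w(x)^q\ge1-\epsilon\qquad(\epsilon^\lambda\le x\le1).
\]
\end{theorem}

\begin{proof}
We may assume $K\le\lceil\log_2n\rceil$, since the network for
$K=\lceil\log_2n\rceil$ also serves for larger $K$. Apply Lemma \ref{lem:rect}
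with $\delta=\epsilon^\lambda$, and then Lemma \ref{lem:squares} with
$k=\lceil2^{-K-1}\lambda n\rceil+3q$. This gives a multiplier of type
$(\delta,c_0)$ within the stated size.

The function $1+(1-u)/q$ is a multiplier, because
\[
 1-(1-u)^2=u(2-u)\le u\Big(1+\frac{1-u}{q}\Big)^q\le ue^{1-u}\le1 .
\]
After concatenating $j$ copies of it, we have
$1-x\,w(x)^q\le(1-c_0)^{2^j}$ on $[\delta,1]$. It suffices to take
$j=\log_2n+\cO(1)$.
\end{proof}

To minimize the depth, we replace everything after the rectifiers by one
polynomial.

\begin{lemma}\label{lem:kernel}
Let $\alpha>0$ be a non-integer, $l=\lceil\alpha\rceil$ and $\beta=l-\alpha$.
For positive integers $N,\mu$ there is a polynomial $H$ of degree at most
$(l+1)N\mu$ such that
\[
 0\le1-u^\beta H(u)\le C(N^2\mu^2u)^{-\alpha}\min\big(1,(\mu^2u)^{-N}\big)
 \qquad(0<u\le1),
\]
where $C$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
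See Appendix \ref{app:kernel}.
\end{proof}

We turn to the lower bound, which we formulate in a logarithmic variable. Let
$\alpha>0$, $A\ge1$ and $X>0$. Let $\varphi$ be holomorphic in the half-plane
$\re\zeta<X+16$, with
\begin{equation}\label{eq:phi}
 |\varphi(\zeta)|\le Ae^{\alpha\re\zeta}\ \text{ there},\qquad
 |\varphi(t+2\pi i)-\varphi(t)|\ge A^{-1}e^{\alpha t}\quad(0\le t\le X).
\end{equation}
An example is $e^{\alpha\zeta}$ with $\alpha\notin\mathbb Z$. The next lemma is
the central estimate. The degree must be exponential in the measure of the set
on which a polynomial is accurate, and the measure that this set leaves out
enters as a further linear factor.

\begin{lemma}\label{lem:one}
There are $C_0,C_1\ge1$, depending only on $\alpha$ and $A$, with the following
property. Let $p\ne0$ be a polynomial of degree at most $m$, where $m\ge1$. Let
$S\subset[0,X]$ be measurable, with $|S|>C_0$ and
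\begin{equation}\label{eq:S}
 |p(e^t)-\varphi(t)|\le2\qquad(t\in S).
\end{equation}
If $\tau$ satisfies $|S\cap[\tau,X]|=1$, then
\[
 \big(2+|[0,\tau]\setminus S|\big)\,e^{|S|/2}\le C_1m .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

When several polynomials share the interval, the set used by one of them is a
gap for the others. This leads to the following bound.

\begin{theorem}\label{thm:lower}
Let $f$ have a branch point of exponent $\alpha$ at $0$. There are $c,C>0$ with
the following property. If $P\le cn$, $m\ge1$, and polynomials $p_1,\dots,p_P$ of
degree at most $m$ satisfy $\min_i|p_i(x)-f(x)|\le\epsilon$ on a fixed right
neighbourhood of $0$, then
\begin{equation}\label{eq:list}
 \log_2m\ge\frac{n}{2\alpha P}+\Big(1-\frac1P\Big)\log_2n-C .
\end{equation}
Consequently $L_K(f,\epsilon)\ge B_K-C$ if $2^K\le cn$, and
$U_K(f,\epsilon)\ge B_K-C$ for every $K$.
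\end{theorem}

\begin{proof}
With the notation of \eqref{eq:branch}, put
\[
 \delta=\epsilon^{1/\alpha},\qquad X=\log(x_0/\delta),\qquad
 \varphi(\zeta)=e^{\alpha\zeta}h\big(\delta^{1/q}e^{\zeta/q}\big),
\]
where $x_0>0$ is small and fixed. Since $(e^{2\pi i\alpha}-1)h(0)\ne0$,
condition \eqref{eq:phi} holds with $A$ independent of $\epsilon$. The
polynomials $\tilde p_i(z)=(p_i-Q)(\delta z)/\epsilon$ have degree at most
$m'=\max(m,\deg Q)\le Cm$, and
$\min_i|\tilde p_i(e^t)-\varphi(t)|\le1$ on $[0,X]$. Replace any zero polynomial
among them by the constant $1$. We can then partition $[0,X]$ into measurable
sets $S_i$ such that $(\tilde p_i,S_i)$ satisfies \eqref{eq:S}. By choosing $c$
small we may assume that $X/P$ exceeds any prescribed constant.

Keep the sets with $|S_i|>C_0$, choose $\tau_i$ for each as in Lemma
\ref{lem:one}, and number them so that $\tau_1\le\dots\le\tau_{P'}$. Put
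$T_i=\sum_{j\le i}(|S_j|-1)$. Then $T_{P'}\ge X-C_0P\ge X/2$. The disjoint sets
$S_j\cap[0,\tau_j]$, $j<i$, lie in $[0,\tau_i]\setminus S_i$ and have total
measure $T_{i-1}$. With $\Lambda=2\log(C_1m')$, the lemma therefore gives
\[
 T_i\le g(T_{i-1}),\qquad g(T)=T+\big(\Lambda-2\log(2+T)\big)_+ .
\]
On $[0,\infty)$ the function $g$ is nondecreasing, while $g(T)-T$ is nonnegative
and nonincreasing. Hence the sequence $T_0^*=0$, $T_i^*=g(T_{i-1}^*)$ is
nondecreasing and concave, and $T_P^*\ge T_{P'}$. In particular
$T_i^*\ge iX/(2P)$ for $i\le P$. Writing $y=\Lambda-2\log X$, we obtain
\[
 X-C_0P\le T_P^*\le\Lambda+\sum_{i=1}^{P-1}\Big(y+2\log\frac{2P}{i}\Big)_+
 \le2\log X+Py_++4P,
\]
where we used $P^P/P!\le e^P$. As $X/P$ is large, this forces $y>0$, and so
\[
 \Lambda\ge\frac XP+2\Big(1-\frac1P\Big)\log X-C_0-4 .
\]
Since $X=(n\log2)/\alpha+\cO(1)$, this is \eqref{eq:list}.

If $2^K\le cn$, Remark \ref{rem:list} now gives $U_K\ge L_K\ge B_K-C$.
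If $2^K>cn$, then $B_K\le\log_2n+C$, and it suffices to show that
$U=U_K(f,\epsilon)$ is at least $\log_2n-C$. This is clear if $2^U>cn$.
Otherwise we apply the case already proved, noting that a network with $U$
neurons has at most $U$ rectifiers. It gives $U\ge B_U-C\ge\log_2n-C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both lower bounds are contained in Theorem \ref{thm:lower}. For the upper bounds
let $l=\lceil\alpha\rceil$ and $\beta=l-\alpha\in(0,1)$, and choose $q$ so that
$q\beta$ is an integer. For a multiplier $w$ and $u=x\,w(x)^q\in[0,1]$ we have
\[
 x^l\,w(x)^{q\beta}=x^\alpha u^\beta .
\]

\emph{Size.} Take $w$ from Theorem \ref{thm:root} with $\lambda=1/\alpha$, and
let $\Phi=x^lw^{q\beta}$. This costs $\cO(1)$ further squares, and
$0\le x^\alpha-\Phi\le x^\alpha(1-u)$. The first factor is at most $\epsilon$ for
$x\le\epsilon^{1/\alpha}$, and the second is at most $\epsilon$ for the remaining
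$x$. This proves \eqref{eq:size}.

\emph{Depth.} Let $N=\lceil n\rceil$, $\delta=N^2\epsilon^{1/\alpha}<1$ and
$\delta'=64^{-q}\delta^{2^{-K}}$. Take $w$ of type $(\delta,\delta')$ from Lemma
\ref{lem:rect}. Take $H$ from Lemma \ref{lem:kernel} with
$\mu=\lceil(D/\delta')^{1/2}\rceil$, where $D\ge2$ is a constant to be chosen.
Put $\Phi=x^lw^{q\beta}H(u)$. Then $\Phi(0)=0$, and
\[
 x^\alpha-\Phi=x^\alpha\big(1-u^\beta H(u)\big),\qquad
 \mu^2u\ge D\min(1,x/\delta).
\]
For $0<x\le\delta$ the error is at most
$Cx^\alpha(DN^2x/\delta)^{-\alpha}=CD^{-\alpha}\epsilon$. For $x\ge\delta$ it is
at most $CD^{-\alpha}D^{-N}\le CD^{-\alpha}\epsilon$. We fix $D$ with
$CD^{-\alpha}\le1$. The depth is at most $\log_2(N\mu)+\cO(K+1)$, and
\[
 \log_2(N\mu)=\log_2n+2^{-K-1}\Big(\frac n\alpha-2\log_2n\Big)+\cO(1)
 =B_K+\cO(1).\qedhere
\]
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

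\subsection{Proof of Lemma \ref{lem:rect}}\label{app:rect}

For $0<a\le1$ consider the network with one neuron
\[
 w(u)=\tfrac12\big(1+a^{-1/q}\rho_2(1-u/a)\big).
\]
The rectifier vanishes for $u\ge a$ and is at most $1$ on $[0,a]$, so
$u^{1/q}w(u)\le1$ on $[0,1]$. For $u\ge a/2$ we have $uw^q\ge2^{-q-1}a$. For
$u\le a/2$ we have $w\ge a^{-1/q}/8$, and hence $uw^q\ge8^{-q}u/a$. Thus $w$ is a
multiplier of type $(a^2,8^{-q}a)$.

Concatenate $K$ such multipliers, of types $(\delta_j,\delta_{j+1})$, where
$\delta_0=\delta$ and $\delta_{j+1}=8^{-q}\delta_j^{1/2}$. By induction
$\delta_K\ge64^{-q}\delta^{2^{-K}}$. For $K=0$ take $w=1$. \qed

\subsection{Proof of Lemma \ref{lem:squares}}\label{app:squares}

The Chebyshev map $z\mapsto(2z-1)^2$ costs one square and expands by $4$ at its
fixed point $1$. The time at which an orbit leaves this point measures the
logarithm of its initial distance. However, the orbit may come back. We prevent
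this by a linear feedback, which costs no neurons. The feedback is averaged
twice, so that it slows the departure only to second order.

\begin{lemma}\label{lem:chain}
Let $T\ge2$ be an integer, $\gamma=1/T$, and $4^{-J}<u\le4^{1-J}$ with an integer
$J\ge1$. Put $z_0=1-u/4$, $v_0=b_0=1$, and
\[
 z_{j+1}=(2z_j-b_j)^2,\qquad v_{j+1}=(1-\gamma)v_j+\gamma z_{j+1},\qquad
 b_{j+1}=(1-\gamma)b_j+\gamma v_{j+1}.
\]
Then $b_j$ is nonincreasing and $(1-4^{j-J})_+\le z_j\le b_j\le1$. If $J\le T^2$,
then
\[
 b_J\le1-\frac1{24T^2},\qquad\sum_{j\ge J}b_j\le C_2T\log T,
\]
with an absolute constant $C_2$.
\end{lemma}

\begin{proof}
Clearly $z_j,v_j\ge0$ and $b_j>0$. Set $a_j=1-b_j$, $d_j=b_j-z_j$, and
$s_j=b_{j-1}-b_j$ with $s_0=0$. The recursion gives
\begin{equation}\label{eq:identities}
\begin{aligned}
 (1-\gamma)s_j&=\gamma(b_j-v_j),
 & D_j&:=b_j-z_{j+1}=a_jb_j+4z_jd_j,\\
 s_{j+1}&=(1-\gamma)^2s_j+\gamma^2D_j,\qquad
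 & d_{j+1}&=D_j-s_{j+1}.
\end{aligned}
\end{equation}
We show by induction that $d_j\ge0$ and $0\le s_j\le a_j$. This holds for $j=0$.
If it holds for $j$, then $s_j\le a_j$ and $(1-\gamma)s_j\le\gamma b_j$ give
\[
 (1-\gamma)s_j=(1-\gamma)s_jb_j+(1-\gamma)s_ja_j
 \le(1-\gamma)a_jb_j+\gamma a_jb_j=a_jb_j .
\]
Therefore
\begin{equation}\label{eq:escape}
 d_{j+1}\ge(1-\gamma^2)D_j-(1-\gamma)a_jb_j\ge4(1-\gamma^2)z_jd_j\ge0 .
\end{equation}
Also $s_{j+1}\ge0$ and $a_{j+1}=a_j+s_{j+1}\ge s_{j+1}$, which completes the
induction. Next, $z_{j+1}\ge2(2z_j-b_j)-1\ge4z_j-3$, so
$1-z_j\le4^{j-1}u\le4^{j-J}$. This proves the first assertions.

Now let $J\le T^2$. Since $d_0=u/4$, inequality \eqref{eq:escape} yields
\[
 d_J\ge4^{J-1}u\,(1-\gamma^2)^J\prod_{j<J}(1-4^{j-J})
 \ge\frac14\cdot\frac14\cdot\frac23 .
\]
Hence $a_J\ge s_J\ge\gamma^2D_{J-1}\ge\gamma^2d_J\ge\gamma^2/24$.

Let $t\ge J$ and $t'=t+2T$. For $t\le j<t'$ we have $D_j\ge a_tb_{t'}$. For
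$t+T<j\le t'$, it follows from \eqref{eq:identities} that
\[
 s_j\ge\gamma^2\sum_{i=0}^{T-1}(1-\gamma)^{2i}D_{j-1-i}
 \ge\frac{\gamma}{16}\,a_tb_{t'} .
\]
Summing over these $j$ gives
$a_{t'}b_t-a_tb_{t'}=a_{t'}-a_t\ge a_tb_{t'}/16$, that is,
$b_{t'}/a_{t'}\le\frac{16}{17}\,b_t/a_t$. Consequently
$b_{J+2Ti}\le\min\big(1,24T^2(16/17)^i\big)$ for all $i\ge0$. The bound for the
sum follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:squares}]
Let $k\ge k_*$, where $k_*$ is a large constant depending on $q$, and put
$k'=\lceil k^{2/3}\rceil$. We first realize a multiplier of type
$(4^{-k},8^{-q}4^{-k'})$ with $k-k'+\cO(\log k)$ squares.

Let $m=k-k'$, $T=\lceil\sqrt k\,\rceil$ and $R=C_2T\log T$, and let $M$ be the
power of two in $[k^3,2k^3)$. By continuity it suffices to consider $u>0$. Run
$m$ steps of the recursion of Lemma \ref{lem:chain} and put
$\Gamma=z_1+\dots+z_m$. Since $m\le T^2$, the lemma gives
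\[
 \min(m,J)-2\le\Gamma\le\min(m,J+R).
\]
Define
\[
 E=\Big(1+\frac{\Gamma\log4}{qM}\Big)^M,\qquad
 w=\frac14\Big(4^{-R/q}E+4^{m/q}b_m^M\Big).
\]
The quantities $v_j$, $b_j$ and $\Gamma$ are affine in the $z_i$, so $w$ costs
$m+2\log_2M$ squares. From $0\le\Gamma\le k$ and
$y-y^2/2\le\log(1+y)\le y$ for $y\ge0$ we get
$\frac12\,4^{\Gamma/q}\le E\le4^{\Gamma/q}$.

We check that $w$ is a multiplier. First, $u\,4^{\Gamma-R}\le4$. If $J>m$, then
$4^mu\le1$. If $J\le m$, then $b_m^M\le\exp(-M/(24T^2))\le4^{-k}$. In both cases
$u^{1/q}w\le\frac14(4^{1/q}+1)\le1$.

We check its type. If $4^{m-J}\le1/(2M)$, then $b_m^M\ge1/2$, and so
\[
 uw^q\ge8^{-q}4^mu=8^{-q}4^{-k'}\cdot u/4^{-k}.
\]
Otherwise $m>J-\log_4(2M)$, so that $\Gamma\ge J-\log_4(2M)-2$ and
\[
 uw^q\ge8^{-q}4^{\Gamma-J-R}\ge8^{-q}4^{-R-\log_4(2M)-2}\ge8^{-q}4^{-k'} .
\]

Finally we iterate. Put $k_0=k$ and $k_{i+1}=\lceil k_i^{2/3}\rceil+2q$ as long as
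$k_i\ge k_*$. Then $k_{i+1}\le k_i^{3/4}$, and the construction above has type
$(4^{-k_i},4^{-k_{i+1}})$. The concatenation has type $(4^{-k},4^{-k_*})$ and
uses at most
\[
 \sum_i\big(k_i-k_{i+1}+\cO(\log k_i)\big)\le k+\cO(\log k)
\]
squares. For $k<k_*$ take $w=1$. The lemma follows with $c_0=4^{-k_*}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

For $s=\sin^2\theta\in[0,1]$, the Fej\'er kernel
\[
 F_m(s)=\frac{\sin^2m\theta}{m^2\sin^2\theta}
 =\frac1{m^2}\sum_{i,j=1}^m\cos\big(2(i-j)\theta\big)
\]
is a polynomial in $s$ of degree $m-1$. It satisfies
$(1-2m^2s)_+\le F_m(s)\le\min\big(1,(m^2s)^{-1}\big)$. Put $m=N\mu$ and
$G=F_m^{\,l}F_\mu^N$. Then $\deg G\le(l+1)m$, and $G(s)\ge1/2$ for
$s\le1/(4(l+1)m^2)$. Hence $I=\int_0^1s^{\beta-1}G(s)\,ds\ge cm^{-2\beta}$.
Termwise integration shows that
\[
 H(u)=I^{-1}u^{-\beta}\int_0^us^{\beta-1}G(s)\,ds
\]
is a polynomial of the same degree as $G$. Moreover,
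\[
 0\le1-u^\beta H(u)=I^{-1}\int_u^1s^{\beta-1}G(s)\,ds
 \le Cm^{2\beta-2l}\min\big(1,(\mu^2u)^{-N}\big)\int_u^\infty s^{\beta-l-1}\,ds .
\]
Since $l-\beta=\alpha$, this is the claim. \qed

\subsection{Proof of Lemma \ref{lem:one}}\label{app:one}

We need two preliminary results. The first attaches a convex function to a
polynomial.

\begin{lemma}\label{lem:Y}
For each polynomial $p\ne0$ of degree at most $m$ there is a convex function $Y$
on $\mathbb R$, with $Y'$ locally absolutely continuous and $0\le Y'\le m$, such
that
\begin{align}
 Y(t)-4Y''(t)&\le\log|p(e^t)| &&\text{for almost every }t,\label{eq:Y1}\\
 \log|p(e^\zeta)|&\le Y(\re\zeta+3) &&\text{for every }\zeta\in\mathbb C,
 \label{eq:Y2}\\
 \|Y''\|_{L^4([t-1,t])}&\le CY'(t) &&\text{for every }t,\label{eq:Y3}
\end{align}
where $C$ is absolute.
\end{lemma}

\begin{proof}
Define
\[
 \psi(t)=t_++\sum_{k\ge1}\frac{e^{-k|t|}}{k(4k^2-1)} .
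\]
Because $\sum_k(4k^2-1)^{-1}=1/2$, the derivative $\psi'$ is continuous at $0$,
and $\frac13\min(1,e^t)\le\psi'(t)\le1$. For $t\ne0$,
\[
 0<\psi''(t)=\sum_{k\ge1}\frac{k\,e^{-k|t|}}{4k^2-1}
 \le-\tfrac13\log\big(1-e^{-|t|}\big),\qquad
 \psi(t)-4\psi''(t)=\log|e^t-1| .
\]
Thus $\psi$ is convex, $\psi'$ is locally absolutely continuous, and
$\|\psi''\|_{L^4([t-1,t])}\le C\psi'(t)$. By convexity,
\[
 \log(1+e^t)\le t_++\min(1,e^t)\le\psi(t)+3\psi'(t)\le\psi(t+3).
\]
For $p(z)=a\prod_j(z-z_j)$ put
\[
 Y(t)=\log|a|+\sum_j\big(\log|z_j|+\psi(t-\log|z_j|)\big),
\]
where the summand is read as $t$ if $z_j=0$. For $|z|=e^t$ we have
$\big|e^t-|z_j|\big|\le|z-z_j|\le e^t+|z_j|$, which gives \eqref{eq:Y1} and
\eqref{eq:Y2}. Minkowski's inequality gives \eqref{eq:Y3}.
\end{proof}

Now let $p$ and $S$ satisfy \eqref{eq:S}, and put
$Z(t)=Y(t)-\alpha t-\log(A+2)$. On $S$ we have $|p(e^t)|\le(A+2)e^{\alpha t}$, so
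\begin{equation}\label{eq:ode}
 Z''\ge0\ \text{ a.e.},\qquad Z''\ge Z/4\ \text{ a.e. on }S .
\end{equation}
This inequality forces growth once $Z$ and $Z'$ are positive. The second result
provides the starting values. It uses the fact that $p(e^\zeta)$ has period
$2\pi i$ and $\varphi$ does not.

\begin{lemma}\label{lem:local}
There are $c_*,C_*>0$ with $c_*C_*\ge1$, depending only on $\alpha$ and $A$, such
that the following holds. If $t\le X$, $|S\cap[t-1,t]|\ge\theta>0$ and
$\theta^{1/3}t\ge C_*$, then
\[
 \min\big(Z(t+18),Z'(t+18)\big)\ge c_*\,\theta^{1/3}t .
\]
\end{lemma}

\begin{proof}
Since $\theta\le1$, we have $t\ge\theta^{1/12}t\ge C_*$, and we take $C_*$ large.
The function
\[
 F(\zeta)=e^{-\alpha t}\big(p(e^{t+\zeta})-\varphi(t+\zeta)\big)
\]
is holomorphic near the disc $|\zeta|\le15$. By \eqref{eq:phi} and
\eqref{eq:Y2}, it is bounded there by $C(1+e^{Z(t+18)})$. On the closure $E$ of
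$(S-t)\cap[-1,0]$ we have $|F|\le2e^{-\alpha t}$. Take $\xi\in E$ and
$\zeta_0=\xi+2\pi i$. By \eqref{eq:phi},
$|F(\zeta_0)-F(\xi)|\ge e^{-\alpha}/A$, so $|F(\zeta_0)|\ge c$.

Let $N=\lfloor\alpha t/(2\log(40/\theta))\rfloor$. For large $C_*$ we have
$N\ge c\,\theta^{1/12}t\ge1$. As $|E|\ge\theta$, there are points
$\xi_1<\dots<\xi_N$ in $E$ with consecutive distances at least $\theta/N$. They
are within distance $7$ of $\zeta_0$, and at distance at least $14$ from the
circle $|\zeta|=15$. The absolute values at $\zeta_0$ of their Lagrange basis
polynomials sum to at most
\[
 \sum_{j=1}^N\frac{(7N/\theta)^{N-1}}{(j-1)!\,(N-j)!}
 =\frac{(14N/\theta)^{N-1}}{(N-1)!}\le(40/\theta)^N\le e^{\alpha t/2}.
\]
The error at $\zeta_0$ of interpolating $F$ in these points is
\[
 \frac1{2\pi i}\oint_{|\zeta|=15}\frac{F(\zeta)}{\zeta-\zeta_0}
 \prod_{j=1}^N\frac{\zeta_0-\xi_j}{\zeta-\xi_j}\,d\zeta .
\]
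It follows that $c\le2e^{-\alpha t/2}+C2^{-N}(1+e^{Z(t+18)})$. For large $C_*$
this implies
\begin{equation}\label{eq:Zlarge}
 Z(t+18)\ge c\,\theta^{1/12}t .
\end{equation}

By \eqref{eq:Y3} and \eqref{eq:ode}, some $s\in S\cap[t-1,t]$ satisfies
$Z(s)\le4Y''(s)\le C\theta^{-1/4}Y'(t)$. Hence
\[
 Z(t+18)\le Z(s)+19\,Y'(t+18)\le C\theta^{-1/4}Y'(t+18).
\]
Together with \eqref{eq:Zlarge}, this gives
$Z'(t+18)\ge c\,\theta^{1/3}t-\alpha$. Enlarging $C_*$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Write $\sigma(t)=|S\cap[0,t]|$. Fix an integer $s_0\ge C_*^3$ and put
$C_0=s_0+25$. Let $t_0$ be the least integer with $\sigma(t_0)\ge s_0+4$, and let
$t_1=t_0+19$. Then $\sigma(t_1)\le s_0+24<\sigma(\tau)$, so $t_1<\tau\le X$.

\emph{Step 1: the values at $t_1$.} The numbers
$\theta_s=\min(s,t_0+1-s)^{-2}$, for integers $s_0<s\le t_0$, have sum less than
$4$, whereas $|S\cap[s_0,t_0]|\ge4$. So $|S\cap[s-1,s]|\ge\theta_s$ for one of
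these $s$. As $\theta_s^{1/3}s\ge s^{1/3}\ge C_*$, Lemma \ref{lem:local} shows
that $Z$ and $Z'$ are at least $c_*\theta_s^{1/3}s\ge1$ at $s+18$. By convexity,
$Z\ge1$ and $Z'\ge1$ on $[t_1,\infty)$, and
\begin{equation}\label{eq:start}
 Z(t_1)\ge c_*\theta_s^{1/3}s\,(t_0+1-s)\ge c_*\max(s,t_0+1-s)\ge c\,t_1 .
\end{equation}

\emph{Step 2: growth from $t_1$ to $\tau$.} On $[t_1,\tau]$ consider the
absolutely continuous functions $V=\min(Z,2Z')$ and $W=Z+2Z'$. Almost everywhere
$V'$ equals $Z'$ or $2Z''$, and by \eqref{eq:ode} both are at least
$\frac12\one_SV$. Since $V(t_1)\ge1$ and $\sigma(t_1)\le C_0$, we get
\[
 2Z'\ge V\ge c\,e^{\sigma/2}.
\]
Again by \eqref{eq:ode},
$W'\ge Z'+\frac12\one_SZ=\frac12\one_SW+(1-\one_S)Z'$. Therefore
\[
 \big(We^{-\sigma/2}\big)'\ge(1-\one_S)Z'e^{-\sigma/2}\ge c\,(1-\one_S)
 \quad\text{a.e.}
\]
Integrating and using \eqref{eq:start}, we find
\[
 W(\tau)e^{-\sigma(\tau)/2}\ge c\,t_1+c\,|[t_1,\tau]\setminus S|
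 \ge c\,\big(2+|[0,\tau]\setminus S|\big).
\]

\emph{Step 3: comparison with the degree.} The function $Z$ increases on
$[\tau,X]$, and $|S\cap[\tau,X]|=1$. Hence
\[
 Z(\tau)\le\int_{S\cap[\tau,X]}Z\le4\int_\tau^XY''\le4m .
\]
Also $Z'(\tau)\le m$, so $W(\tau)\le6m$. Since $\sigma(\tau)=|S|-1$, the lemma
follows.
\end{proof}

\section{Functions with several algebraic singularities}\label{app:general}

The factor $2^{-K}$ is not special to powers. Let $f$ be continuous on $[0,1]$
and real analytic except at finitely many \emph{singular points}. Assume that at
each singular point $\xi$, and on each side lying in $[0,1]$, the function
$f(\xi\pm t)$ is a convergent power series in a root of $t$. By Puiseux's
theorem this includes all continuous semialgebraic functions. It also includes
functions such as $\arcsin x$.

Assume that some non-integer exponent occurs in these series, and let $\alpha$
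be the least one. For a singular point $\xi$, let $\alpha_\xi>0$ be the largest
number such that $f$ differs from a polynomial by $\cO(|x-\xi|^{\alpha_\xi})$.
Let $\nu$ be the minimum of $\alpha_\xi$ over singular endpoints and of
$\alpha_\xi/2$ over interior singular points.

\begin{theorem}\label{thm:general}
For every $K\ge0$,
\[
 2^{-K}\frac n{2\alpha}-C\le U_K(f,\epsilon)\le2^{-K}\frac n{2\nu}+C\sqrt n .
\]
If $f$ is analytic on $(0,1)$, then $\nu=\alpha$ and the leading terms agree.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower} after the substitution $x=\xi\pm t$,
and the last assertion follows from the definitions. For the upper bound put
$\omega(x)=x(1-x)\prod_\xi(x-\xi)^2\in[0,1]$, with the product taken over the
interior singular points. Choose an even $q$ such that all exponents lie in
$(2/q)\mathbb Z$.

\emph{Local form.} Every point of $[0,1]$ has a neighbourhood in $[0,1]$ on
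which, away from the zeros of $\omega$,
\begin{equation}\label{eq:localform}
 f=\sum_{i=0}^{q-1}A_i\,\omega^{-i/q},\qquad A_i\text{ analytic},\qquad
 |A_i|\,\omega^{-i/q}\le C\omega^\nu\quad(i\ge1).
\end{equation}
At a regular point take $A_0=f$ and the other $A_i$ zero. At an interior
singular point put $t=x-\xi$. The even and odd parts of $f$ are convergent sums
of multiples of $|t|^r$ and of $\operatorname{sign}(t)|t|^r$, respectively. Each
of these functions equals $t^l|t|^{-2i/q}$ for unique integers $l\ge0$ and
$0\le i<q$. The terms with $i\ge1$ are the non-polynomial ones, so they have
$r\ge\alpha_\xi\ge2\nu$. Since $\omega/t^2$ is analytic and positive near $\xi$,
grouping by $i$ gives \eqref{eq:localform}. At an endpoint the same argument
applies with $t=|x-\xi|$, $t^r=t^l\,t^{-i/q}$ and $\omega/t$.

\emph{Local approximation.} Let $\delta=\epsilon^{1/\nu}$ and
$\eta=\epsilon\delta$. Take $w$ from Theorem \ref{thm:root} with
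$\lambda=1/\nu$, and put $\tilde w=w(\eta+(1-\eta)\omega)$ and
$u=\omega\tilde w^q$. Then $\tilde w^q\le1/\eta$ and $0\le u\le1$, and
$u\ge1-2\epsilon$ wherever $\omega\ge\delta$. On each of the neighbourhoods above,
\[
 \Big|f-\sum_iA_i\tilde w^i\Big|\le C\omega^\nu(1-u)\le C\epsilon .
\]
By continuity this also holds at the zeros of $\omega$.

\emph{Gluing.} Choose $\kappa>0$ and a finite partition of $[0,1]$ into intervals
$I_j$ such that the closed $\kappa$-neighbourhood $I_j'$ of $I_j$ in $[0,1]$ lies
in one of these neighbourhoods. A function analytic on a compact interval is
approximated by polynomials at a geometric rate, and a polynomial of degree $m$
that is bounded by $1$ on $I_j'$ is bounded by $C^m$ on $[0,1]$; see \cite{DL}.
Replace each $A_i$ by a polynomial of degree $\cO(n)$ that is within
$\epsilon\eta$ of it on $I_j'$. The sum $\sum_iA_i\tilde w^i$ becomes a function
$\Psi_j$ with $|\Psi_j-f|\le C\epsilon$ on $I_j'$ and $|\Psi_j-f|\le e^{Cn}$ on
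$[0,1]$.

The polynomials $\chi_j(x)=\sum_{k/M\in I_j}\binom Mkx^k(1-x)^{M-k}$ are
nonnegative on $[0,1]$ and sum to $1$. By Hoeffding's inequality,
$\chi_j\le2e^{-2\kappa^2M}$ on $[0,1]\setminus I_j'$. For a suitable $M=\cO(n)$,
the function $\sum_j\chi_j\Psi_j$ is therefore within $C\epsilon$ of $f$ on
$[0,1]$. Besides $w$, it requires $\cO(1)$ products and $\cO(1)$ polynomials in
$x$ of degree $\cO(n)$. These cost $\cO(\sqrt n)$ squares and no rectifiers.
Replacing $\epsilon$ by $\epsilon/C$ completes the proof.
\end{proof}

\end{document}
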